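# Valid imprecise-probabilistic inference with partial priors: short proofs and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin (2022a) introduced a notion of validity for inference with partial prior information. He showed that it controls error rates, that it rules out sure loss, and that it can be attained by a transformation called validification. This note gives a self-contained proof of all three results. The first two are cases of one inequality, which is equivalent to validity and so supplies a converse to the no-sure-loss theorem. The third is proved from monotonicity and continuity from below alone, without the probability integral transform or any integration over priors. The simplification is modest, since the original proofs of the first two results are only a few lines long and mine unify them without materially shortening them. I also show that Dempster's rule and the normalized product rule are invalid in Martin's running example, which answers one of his open questions.

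**Contents.** 1 Introduction. 2 Background. 3 Consequences of validity. 4 Achieving validity. 5 Alternative constructions. 6 Conclusion.

## 1 Introduction

A frequentist judges a method by how often it errs, and a Bayesian by whether its betting prices are consistent. Martin (2022a) addresses both demands by replacing the single prior with a set of priors. The data analyst reports lower and upper probabilities, forming an *inferential model* (IM), and these must be calibrated against every prior in the set.

Martin's main result has a statistical half, that this validity property controls error rates (his Theorem 1), and a behavioral half, that it excludes contraction and hence sure loss (his Theorem 2). A companion result shows how to attain validity (his Proposition 8). Two questions guide this note.

1. *Do the two halves need separate arguments?* They do not. Both follow from one inequality, proved by a set inclusion.
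2. *What is needed to attain validity?* Beyond monotonicity, only continuity from below of the joint upper probability.

The ideas have clear precedents. A probability is dominated by a possibility measure exactly when it gives enough mass to the level sets of the contour (Couso et al. 2001; Dubois et al. 2004). The lemma in Section 3 adapts that fact. Martin (2022b) uses domination by a possibility measure to obtain no sure loss for the consonant IMs he constructs, and Martin (2026) derives no sure loss from strong validity through a property called invulnerability. Cella and Martin (2022) prove the analogous implications for prediction, including the reduction of strong validity to singletons that I repeat in Section 2.

Validification is the imprecise probability-to-possibility transform of Hose and Hanss (2021). Martin (2022a) justifies it through the probability integral transform, as does Cella (2026) in the setting of IM fusion. My argument is the textbook proof of that transform's calibration, applied once to the upper probability itself.

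The claim of simplicity has a limit. If the main theorem is taken to be Martin's Theorem 1 or Theorem 2 in isolation, then I fall short of a strictly simpler proof. Each is within a few steps of a definition, and the first part of Theorem 1 is the definition. What I obtain is a common proof of the two, a converse to the second, and a proof of validification with fewer ingredients. No hypothesis is added and no conclusion is weakened.

Section 2 fixes notation. Section 3 treats the statistical and behavioral implications, and Section 4 treats validification. Section 5, which the earlier proofs do not use, shows that validification cannot be omitted for two constructions whose validity Martin left open. Section 6 concludes.

## 2 Background

### 2.1 Setup and notation

Data $Y\in\mathbb Y$ has distribution $\mathsf P_{Y|\theta}$, a probability kernel indexed by $\theta\in\mathbb T$. *Assertions* are members of the $\sigma$-algebra $\mathcal A$ on $\mathbb T$, which contains the singletons. Partial prior information is a non-empty set $\mathscr Q$ of priors, with lower and upper envelopes $\underline{\mathsf Q}$ and $\overline{\mathsf Q}$.

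Each $\mathsf Q\in\mathscr Q$ gives a joint law $\mathsf P_{\mathsf Q}$ for $(Y,\Theta)$ on $\Omega=\mathbb Y\times\mathbb T$. For an event $E\subseteq\Omega$, put
$$
\overline{\mathsf P}(E)=\sup_{\mathsf Q\in\mathscr Q}\mathsf P_{\mathsf Q}(E).
$$
This set function is monotone. It is also continuous from below, because suprema commute: if $E_k\uparrow E$, then
$$
\overline{\mathsf P}(E)=\sup_{\mathsf Q}\sup_k\mathsf P_{\mathsf Q}(E_k)=\sup_k\overline{\mathsf P}(E_k).\tag{1}
$$
A supremum over the empty set is taken to be $0$.

### 2.2 Inferential models

An IM assigns to each $y$ a monotone set function $\overline\Pi_y:\mathcal A\to[0,1]$, measurable in $y$, with conjugate $\underline\Pi_y(A)=1-\overline\Pi_y(A^c)$. Martin also requires normalization, sub-additivity and coherence, none of which is used below. Dependence of the IM on $\mathscr Q$ is suppressed.

The *contour* is $\pi_y(\theta)=\overline\Pi_y(\{\theta\})$. The IM is *consonant* if $\overline\Pi_y(A)=\sup_{\theta\in A}\pi_y(\theta)$ for all $A$ and $y$.

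**Definition** (Martin 2022a). For $\mathcal A'\subseteq\mathcal A$, the IM is *$\mathcal A'$-valid* if
$$
\overline{\mathsf P}\{\overline\Pi_Y(A)\le\alpha,\ \Theta\in A\}\le\alpha,\qquad \alpha\in[0,1],\ A\in\mathcal A'.\tag{2}
$$
It is *valid* if this holds with $\mathcal A'=\mathcal A$. It is *strongly valid* if
$$
\overline{\mathsf P}\{\overline\Pi_Y(A)\le\alpha\text{ for some }A\ni\Theta\}\le\alpha,\qquad\alpha\in[0,1].\tag{3}
$$

The smallest assertion containing $\theta$ is $\{\theta\}$, so by monotonicity the event in (3) is $\{\pi_Y(\Theta)\le\alpha\}$. As in the original, (3) presupposes that these events are measurable. Strong validity implies validity, since the event in (3) contains the event in (2).

Martin also gives lower-probability forms of validity and of the contraction condition below. The lower form at $A$ is the upper form at $A^c$, so I state only upper forms.

## 3 Consequences of validity

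### 3.1 Removing the threshold

Both kinds of validity can be expressed without mentioning $\alpha$.

**Lemma.** *An IM is $\mathcal A'$-valid if and only if*
$$
\overline{\mathsf P}(B\times A)\le\sup_{y\in B}\overline\Pi_y(A)\quad\text{for all }A\in\mathcal A'\text{ and measurable }B\subseteq\mathbb Y.\tag{4}
$$
*It is strongly valid if and only if*
$$
\overline{\mathsf P}(E)\le\sup_{(y,\theta)\in E}\pi_y(\theta)\quad\text{for all events }E\subseteq\Omega.\tag{5}
$$

*Proof.* Take $\alpha$ to be the right-hand side of (4) or (5). The event on the left is then contained in the event in (2) or (3), respectively. Conversely, the events in (2) and (3) are themselves of the forms in (4) and (5), with right-hand side at most $\alpha$. ∎

### 3.2 Statistical implications

The IM's level-$\alpha$ test rejects "$\Theta\in A$" when $\overline\Pi_Y(A)\le\alpha$. Its plausibility region is
$$
C_\alpha(y)=\bigcap\{A\in\mathcal A:\underline\Pi_y(A)>1-\alpha\}.\tag{6}
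$$

**Theorem 1** (Martin 2022a, Theorem 1). *Let $\alpha\in[0,1]$.*

1. *If the IM is valid, then $\overline{\mathsf P}\{\text{the test rejects and }\Theta\in A\}\le\alpha$ for every $A\in\mathcal A$.*
2. *If the IM is strongly valid, then $\overline{\mathsf P}\{\Theta\notin C_\alpha(Y)\}\le\alpha$.*

*Proof.* Part 1 is (4) with $B$ the rejection region, that is, (2). For Part 2, the largest assertion omitting $\theta$ is $\{\theta\}^c$. Hence $\theta\notin C_\alpha(y)$ exactly when $\pi_y(\theta)<\alpha$, and (5) applies. ∎

Martin also uses (6) with "$\ge$" in place of "$>$". The non-coverage event is then $\{\pi_Y(\Theta)\le\alpha\}$, and the proof is unchanged.

### 3.3 Behavioral implications

The IM *almost surely contracts at $A$* if there is an $\alpha<\overline{\mathsf Q}(A)$ such that
$$
\mathsf P_{Y|\theta}\{\overline\Pi_Y(A)\le\alpha\}=1\quad\text{for all }\theta\in A,\tag{7}
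$$
where, as always, $\alpha\in[0,1]$. In words, whenever $A$ is true, its selling price is certain to fall by at least a fixed amount once the data arrive.

**Theorem 2** (Martin 2022a, Theorem 2). *An IM that almost surely contracts at $A$ is not $\mathcal A'$-valid for any $\mathcal A'\ni A$.*

*Proof.* Let $B=\{y:\overline\Pi_y(A)\le\alpha\}$. By (7), $B^c\times A$ is null under every $\mathsf P_{\mathsf Q}$. So $\overline{\mathsf P}(B\times A)=\overline{\mathsf Q}(A)>\alpha$, which violates (4). ∎

No sure loss can be read directly from (4). Taking $B=\mathbb Y$, first at $A$ and then at $A^c$, shows that a valid IM satisfies
$$
\sup_y\overline\Pi_y(A)\ge\overline{\mathsf Q}(A)\qquad\text{and}\qquad\inf_y\underline\Pi_y(A)\le\underline{\mathsf Q}(A).
$$
This excludes one-sided contraction. In particular it excludes sure loss, which means $\sup_y\overline\Pi_y(A)<\underline{\mathsf Q}(A)$ or $\inf_y\underline\Pi_y(A)>\overline{\mathsf Q}(A)$.

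Martin (2022a, Sec. 3.3) suggests that some notion of contraction weaker than (7) should already break validity. The lemma identifies the weakest one. Say that the IM *contracts at $A$ on $B$* if (4) fails for that pair. Then, throughout $B$, the posterior selling price of $A$ is uniformly below the prior selling price of "$Y\in B$ and $\Theta\in A$". An IM is invalid if and only if it contracts at some $A$ on some $B$.

## 4 Achieving validity

Let $h:\Omega\to\mathbb R$ be measurable. Its *validification* is
$$
h^\star(\omega)=\overline{\mathsf P}\{h\le h(\omega)\},\qquad\omega=(y,\theta)\in\Omega.
$$
This is a non-decreasing function of $h$, so it is measurable. Martin assumes that $h(y,\cdot)$ attains a maximum whose value does not depend on $y$. Then $h^\star(y,\cdot)$ attains the value $1$ and is the contour of a consonant IM. That assumption plays no further role.

**Theorem 3** (Martin 2022a, Proposition 8).

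1. *The consonant IM with contour $h^\star$ is strongly valid.*
2. *If $h$ is the contour of a strongly valid IM, then $h^\star\le h$.*

*Proof.* For Part 1, let $E=\{h^\star\le\alpha\}$, which we may assume is non-empty. Choose $\omega_k\in E$ with $h(\omega_k)\uparrow\sup_E h$, using a constant sequence if the supremum is attained. The events $\{h\le h(\omega_k)\}$ increase, cover $E$, and have upper probabilities $h^\star(\omega_k)\le\alpha$. By (1), $\overline{\mathsf P}(E)\le\alpha$.

Part 2 is the inequality $\overline{\mathsf P}\{h\le\alpha\}\le\alpha$ at $\alpha=h(\omega)$. ∎

The original proof of Part 1 forms a distribution function for each prior, cites the probability integral transform for each, and compares each with their upper envelope. The original proof of Part 2 expands $\overline{\mathsf P}$ as a supremum of integrals. None of these steps is needed. The proof above applies verbatim to any normalized monotone set function that is continuous from below, whether or not it is an envelope of probabilities.

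*Remark.* Continuity from below cannot be dropped. Let $\mu$ be a normalized monotone set function, define $h^\star$ using $\mu$, and suppose that $\mu\{h^\star\le\alpha\}\le\alpha$ for all measurable $h$ and all $\alpha\in[0,1]$. Given $E_k\uparrow E$, with $E_0=\varnothing$, put $h=1-1/k$ on $E_k\setminus E_{k-1}$ and $h=1$ off $E$. Then $h^\star=\mu(E_k)$ on $E_k\setminus E_{k-1}$. Taking $\alpha=\sup_k\mu(E_k)$ gives $\mu(E)\le\sup_k\mu(E_k)$, so $\mu$ is continuous from below.

## 5 Alternative constructions

### 5.1 Setup

Martin (2022a, Sec. 6) studies two ways of combining a prior-free IM with a partial prior. He proves their validity for a restricted class of assertions and asks, in his Section 9, whether it holds for all assertions. He notes reasons to doubt Dempster's rule, and Cella (2026) observes that standard rules for fusing several IMs need not preserve validity. To my knowledge, it has not been shown that both constructions fail in Martin's running example.

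In that example, $Y\sim\mathsf N(\theta,n^{-1})$ and
$$
\mathscr Q=\{\mathsf Q:\mathsf Q(I)\ge1-\beta\},\qquad I=[a,b].
$$
The prior contour $q$ equals $1$ on $I$ and $\beta$ elsewhere. With $\Phi$ the standard normal distribution function, write
$$
g(r)=2\{1-\Phi(n^{1/2}r)\},\qquad\rho_y(\theta)=g(|y-\theta|),\qquad R_y(A)=\sup_{\theta\in A}\rho_y(\theta).
$$
Thus $R_y$ is the prior-free IM. Dempster's rule and the consonance-preserving product rule give, respectively,
$$
\overline\Pi^{\rm D}_y(A)=\frac{(1-\beta)R_y(A\cap I)+\beta R_y(A)}{(1-\beta)R_y(I)+\beta},
\qquad
\overline\Pi^{\rm C}_y(A)=\frac{\sup_{\theta\in A}\rho_y(\theta)q(\theta)}{\max\{R_y(I),\beta\}}.
$$

### 5.2 Failure of validity

**Proposition 1.** *For all $n\ge1$, $a<b$ and $\beta\in(0,1)$, neither $\overline\Pi^{\rm D}$ nor $\overline\Pi^{\rm C}$ is valid.*

*Proof.* Fix $u\in(a,b)$, and take $v<a$ close enough to $a$ that $g(a-v)>\beta$. Let $A=\{u,v\}$. The upper probability $f(y)$ of $A$ under the two rules is, respectively,
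$$
\frac{(1-\beta)\rho_y(u)+\beta\max\{\rho_y(u),\rho_y(v)\}}{(1-\beta)R_y(I)+\beta}
\qquad\text{or}\qquad
\frac{\max\{\rho_y(u),\beta\rho_y(v)\}}{\max\{R_y(I),\beta\}}.
$$
Choose $\delta>0$ so that every $y$ with $|y-u|<\delta$ lies in $I$ and is strictly closer to $u$ than to $v$. For these $y$, both formulas reduce to $f(y)=g(|y-u|)$.

Next, $f(y)<1$ for all $y\ne u$. Indeed, $u$ is interior to $I$, so $\rho_y(u)<R_y(I)$. This settles the first formula. For the second, note also that $\beta\rho_y(v)<\beta$ when $y\ne v$, while $\beta<R_v(I)$ by the choice of $v$.

Since $f$ is continuous and vanishes at infinity, it follows that $M=\sup_{|y-u|\ge\delta}f(y)<1$. Choose $r\in(0,\delta)$ with $g(r)>M$, and let $B=\{y:|y-u|\ge r\}$. Then
$$
\sup_{y\in B}f(y)=g(r)=\mathsf P_{Y|u}(B).
$$
On $B^c$, the density of $Y$ is strictly smaller under $v$ than under $u$, so $\mathsf P_{Y|v}(B)>\mathsf P_{Y|u}(B)$. The prior with mass $1-\beta$ at $u$ and $\beta$ at $v$ belongs to $\mathscr Q$. Therefore
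$$
\overline{\mathsf P}(B\times A)\ge(1-\beta)\,\mathsf P_{Y|u}(B)+\beta\,\mathsf P_{Y|v}(B)>\sup_{y\in B}f(y),
$$
and (4) fails. ∎

This does not conflict with Martin's Propositions 6 and 7. They cover assertions contained in $I$ or in $I^c$, whereas $A$ has a point in each.

### 5.3 Example

The proof may use a level close to $1$, but failure also occurs at moderate levels. Take the product rule with Martin's values $n=10$, $I=[1,2]$ and $\beta=0.1$. Let $u=1.5$, $v=0.99$, $A=\{u,v\}$ and $B=\{y:\rho_y(u)\le0.15\}$. Write $D_y=\max\{R_y(I),\beta\}$.

- On $B\cap I$, we have $\rho_y(u)/D_y=\rho_y(u)\le0.15$.
- The normal tail is log-concave and $g(0)=1$, so $g(s+t)\le g(s)g(t)$. Off $I$, this gives $\rho_y(u)/D_y\le g(0.5)<0.12$.
- Since $|g'|<2.6$, we have $\rho_y(v)\le R_y(I)+0.026$. Hence $\beta\rho_y(v)/D_y\le0.126$ for all $y$.

So the level-$0.15$ test rejects $A$ throughout $B$. Now $\mathsf P_{Y|u}(B)=0.15$, and $\mathsf P_{Y|v}(B)>1/2$ because $B\supseteq I^c$. Under the two-point prior above, the probability of a false rejection exceeds $0.9(0.15)+0.1(0.5)=0.185$.

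## 6 Conclusion

Validity is the inequality (4), and strong validity is the inequality (5). Error control and no sure loss come from choosing the event on the left-hand side. Validification needs one further property, continuity from below. Proposition 1 shows that the product rule is not valid by itself, so the validification step that Martin recommends applying to it serves a real purpose.

Two questions are left open here.

- How large can the ratio of error probability to nominal level be for the two combination rules in the normal model?
- For which models and partial priors are these rules valid for all assertions?
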